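\documentclass[3p]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\DP}{\mathcal{D}\Phi}
\newcommand{\tx}{\tilde{x}}
\newcommand{\ty}{\tilde{y}}
\newcommand{\tl}{\tilde{\lambda}}
\newcommand{\txi}{\tilde{\xi}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{frontmatter}
\title{Nonlinear Convex Constraints: The Relaxed Proximal Point Algorithm Has a Uniform $O(1/t)$ Rate If and Only If It Is Not Over-Relaxed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The relaxed proximal point algorithm (PPA) of Wang and Gong handles nonlinear convex constraints by placing the current Jacobian in the proximal matrix. For linear constraints, suitable constant regularization factors $r,s$ give an $O(1/t)$ ergodic rate for every relaxation factor $\gamma\in(0,2)$. We ask which relaxation factors keep this guarantee when the constraints are curved, and show that they are exactly those with $\gamma\le1$. If $M$ bounds the Jacobian and $1/5\le\gamma\le1$, the iterates converge on all problems if and only if $rs>\gamma(4-\gamma)M^2/4$. Neither this condition nor the rate involves curvature or dimension, and the proximal matrix may be indefinite. For every $\gamma>1$, however large $r$ and $s$ are, a single nonlinear constraint makes the worst-case ergodic infeasibility at least of order $\sqrt{\log t}/t$. For $\gamma$ near $2$ there are periodic orbits in three variables. For every $\gamma\in(3/2,2)$ there is a periodic orbit in one variable with uniformly positive definite proximal matrices.
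\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec1}

Many primal-dual methods are instances of the proximal point algorithm (PPA) \cite{Martinet,Rockafellar} in a well-chosen metric. For the problem $\min\{f(x)\mid Ax\le b,\ x\in\cX\}$, the proximal matrix
\[
\Sigma=\begin{pmatrix} rI_n&-A^T\\-A&sI_m\end{pmatrix}
\]
separates the primal update from the dual one. The result is the customized PPA \cite{HY,GHY}, also known as the Chambolle--Pock method \cite{CP11}. If $rs>\norm{A}^2$, each step may be multiplied by any relaxation factor $\gamma\in(0,2)$. The iterates still converge, and their averages have an $O(1/t)$ error \cite{GHY,CP16}. For $\gamma=1$ the condition can be weakened to $rs>\frac34\norm{A}^2$, and no further \cite{HMXY,LY,BUG}.

Wang and Gong \cite{WG} carried this construction over to the problem
\begin{equation}\label{prob}
\min\{f(x)\mid \phi_i(x)\le0,\ i=1,\dots,m,\ x\in\cX\}.
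\end{equation}
Here $f,\phi_i:\R^n\to\R$ are convex, each $\phi_i$ is continuously differentiable, and $\cX$ is nonempty, closed and convex. Write $\Phi=(\phi_1,\dots,\phi_m)^T$, let $\DP$ be its Jacobian, and let $\cL(x,\lambda)=f(x)+\lambda^T\Phi(x)$. With $w=(x,\lambda)$ and constant regularization factors $r,s>0$, their relaxed PPA is
\begin{equation}\label{alg}
\left\{\begin{aligned}
\tx^k&=\arg\min\{\cL(x,\lambda^k)+\tfrac r2\norm{x-x^k}^2\mid x\in\cX\},\\
\tl^k&=\big[\lambda^k+\tfrac1s\big(\Phi(\tx^k)+\DP(\tx^k)(\tx^k-x^k)\big)\big]_+,\\
w^{k+1}&=w^k+\gamma(\tilde w^k-w^k).
\end{aligned}\right.
\end{equation}
It is a PPA whose matrix $\Sigma_k$ is obtained from $\Sigma$ by replacing $A$ with $\DP(\tx^k)$. Values $\gamma\in[1,2)$ are recommended in \cite{WG}.

The variation of $\Sigma_k$ is a real obstacle. It is shown in \cite{WG} that step $k$ contracts in the $\Sigma_k$-norm, but inequalities in different norms cannot be chained. The rate analysis there therefore lets $r,s$ vary so that $\Sigma_{k-1}\succeq\Sigma_k$. The schedule constructed for this purpose starts from factors proportional to the horizon $t$, which cancels the factor $1/t$ in the bound. The later correction method \cite{WG2} uses a schedule of the same kind. With constant factors, $\Sigma_{k-1}\succeq\Sigma_k$ holds only if the Jacobian does not change. Constant factors are known to work for two related methods, due to Yu and Neely \cite{YN} and to Hamedani and Aybat \cite{HA}. These extrapolate with values of $\Phi$ instead of its Jacobian and have no relaxation step. In our notation, their $O(1/t)$ bounds require at least $rs\ge M^2$, where $M$ is a Lipschitz constant of $\Phi$.

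We ask for which relaxation factors the guarantee of the linear case survives in (\ref{alg}). Put
\begin{equation}\label{kappa}
\kappa(\gamma)=\begin{cases}\gamma(4-\gamma)/4,&1/5\le\gamma\le1,\\ (2-\gamma)^{-2},&0<\gamma<1/5.\end{cases}
\end{equation}
The answer has three parts.
\begin{itemize}
\item If $\gamma\le1$ and $rs>\kappa(\gamma)M^2$, the iterates converge and the averages have an $O(1/t)$ error, with constants independent of curvature and dimension (Theorems \ref{thm1} and \ref{thm2}). For $\gamma\ge1/5$ this convergence condition is exact (Theorem \ref{thm3}). In particular, the constant $3/4$ of the linear theory remains valid for nonlinear constraints.
\item If $\gamma>1$, no choice of $r$ and $s$ gives such a uniform $O(1/t)$ bound, or even a uniform bound on the distance from the iterates to the solution set (Theorem \ref{thm4}).
\item For any $r,s,M$, the method can cycle once $\gamma$ is close enough to $2$ (Theorem \ref{thm5}). A scalar example shows that the convergence assertion of \cite[Theorem 1]{WG} fails for every $\gamma\in(3/2,2)$.
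\end{itemize}

Section \ref{sec2} fixes the notation and records the optimality conditions. Sections \ref{sec3} and \ref{sec4} treat $\gamma\le1$ and $\gamma>1$. The scalar example is in Section \ref{sec5}, and Section \ref{sec6} lists what remains open.

\section{Preliminaries}\label{sec2}

\subsection{Assumptions and Scaling}
Let $\Omega=\cX\times\R^m_+$. We assume that $w^0\in\Omega$, that the set $\Omega^*$ of saddle points of $\cL$ on $\Omega$ is nonempty, and that
\begin{equation}\label{lip}
\norm{\DP(x)}\le M,\quad\forall\,x\in\cX,
\end{equation}
in the spectral norm. Remark \ref{remlocal} removes the need for a global bound. Fix $w^*=(x^*,\lambda^*)\in\Omega^*$ and let $\cL^*=\cL(x^*,\lambda^*)$. The initial error is measured by
\[
\Delta_0=r\norm{x^0-x^*}^2+s\norm{\lambda^0-\lambda^*}^2+\cL(x^0,\lambda^*)-\cL(x^*,\lambda^0),
\]
and the averages are
\[
\tx_t=\frac1{t+1}\sum_{k=0}^t\tx^k,\qquad \bar\lambda_t=\frac1{t+1}\sum_{k=0}^t\lambda^k .
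\]

In the variables $\sqrt r\,x$ and $\sqrt s\,\lambda$, with the constraints divided by $\sqrt s$, scheme (\ref{alg}) becomes the same scheme with $r=s=1$. This change preserves $\cL$ and $\Delta_0$ and replaces $M$ by $M/\sqrt{rs}$. \emph{We therefore take $r=s=1$ in all lemmas and proofs.}

A second scaling is also useful. Replace $f,\Phi,\cX,w^0$ by $\epsilon^2f(\cdot/\epsilon)$, $\epsilon\Phi(\cdot/\epsilon)$, $\epsilon\cX$, $\epsilon w^0$. Then $M$ is unchanged, the iterates and constraint values are multiplied by $\epsilon$, and $\Delta_0$ is multiplied by $\epsilon^2$.

\subsection{Variational Inequalities for (\ref{alg})}
We use the abbreviations
\[
d^k=\tx^k-x^k,\quad e^k=\tl^k-\lambda^k,\quad J_k=\DP(\tx^k),\quad E_k=\ip{e^k}{\Phi(\tx^k)+J_kd^k}.
\]

\begin{lemma}\label{lem1}
If $\lambda^k\ge0$, then $E_k\ge\norm{e^k}^2$, and for all $(x,\lambda)\in\Omega$,
\begin{gather}
\cL(x,\lambda)\ge\cL(\tx^k,\lambda)+\ip{J_k^T(\lambda-\lambda^k)-d^k}{x-\tx^k},\label{vip}\\
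\ip{e^k}{\tl^k-\lambda}\le\ip{\Phi(\tx^k)+J_kd^k}{\tl^k-\lambda}.\label{vid}
\end{gather}
Moreover,
\begin{equation}\label{near}
\norm{\tx^k-x^*}\le\norm{x^k-x^*}+M\norm{\lambda^k-\lambda^*}.
\end{equation}
\end{lemma}
\begin{proof}
The primal subproblem is strongly convex, and its optimality condition is
\[
f(x)-f(\tx^k)+\ip{J_k^T\lambda^k+d^k}{x-\tx^k}\ge0,\quad\forall\,x\in\cX .
\]
Adding $\ip{\lambda}{\Phi(x)-\Phi(\tx^k)-J_k(x-\tx^k)}\ge0$ gives (\ref{vip}). Inequality (\ref{vid}) characterizes the projection in (\ref{alg}). For $\lambda=\lambda^k$ it reads $E_k\ge\norm{e^k}^2$. Finally, (\ref{vip}) at $(x^*,\lambda^k)$ and $\cL(\tx^k,\lambda^*)\ge\cL^*$ give
\[
\ip{d^k}{\tx^k-x^*}\le\ip{\lambda^k-\lambda^*}{\Phi(x^*)-\Phi(\tx^k)}\le M\norm{\lambda^k-\lambda^*}\,\norm{\tx^k-x^*}.
\]
Since $d^k=(\tx^k-x^*)-(x^k-x^*)$, this implies (\ref{near}).
\end{proof}

\section{Relaxed PPA with $\gamma\le1$}\label{sec3}
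In this section $0<\gamma\le1$. Then $w^{k+1}$ is a convex combination of $w^k$ and $\tilde w^k$, so all iterates lie in $\Omega$. We put
\[
\delta=2-\gamma,\qquad q=\gamma(4-\gamma)/2\le3/2,\qquad \kappa=\kappa(\gamma)\le3/4 .
\]

\subsection{From the Varying Metric to a Fixed Energy}
The $\Sigma_k$-norm uses its off-diagonal blocks to absorb the term $J_kd^k$ of the dual update. We absorb this term with a value of the Lagrangian instead. For $w=(x,\lambda)\in\Omega$ let
\[
U_k(w)=\tfrac12\norm{w^k-w}^2+\cL(x^k,\lambda)-\cL^*,\qquad \ell_k=\cL(\tx^k,\lambda^k)-\cL^*,
\]
and let $z^k=\tx^{k+1}-\tx^k=d^{k+1}-(1-\gamma)d^k$.

\begin{lemma}\label{lem2}
For all $k\ge0$ and $w\in\Omega$,
\begin{gather}
U_{k+1}(w)-U_k(w)+\gamma[\cL(\tx^k,\lambda)-\cL(x,\lambda^k)]\le\gamma E_k-q\norm{d^k}^2-\tfrac{\gamma\delta}2\norm{e^k}^2,\label{A}\\
\ell_k-\ell_{k+1}\le-\gamma E_k+\ip{d^k}{z^k}+\gamma\ip{e^k}{J_k(d^k-z^k)},\label{B}\\
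0\le-\ip{z^k-\gamma d^k}{z^k}-\gamma\ip{e^k}{J_kz^k}.\label{C}
\end{gather}
\end{lemma}
\begin{proof}
Expanding the square gives
\[
\tfrac12\norm{w^{k+1}-w}^2-\tfrac12\norm{w^k-w}^2=\gamma\ip{d^k}{\tx^k-x}+\gamma\ip{e^k}{\tl^k-\lambda}-\tfrac{\gamma\delta}2(\norm{d^k}^2+\norm{e^k}^2).
\]
By (\ref{vip}) at $(x,\lambda^k)$ and by (\ref{vid}),
\[
\ip{d^k}{\tx^k-x}\le\cL(x,\lambda^k)-\cL(\tx^k,\lambda^k),\qquad
\ip{e^k}{\tl^k-\lambda}\le E_k+\ip{\lambda^k-\lambda}{\Phi(\tx^k)+J_kd^k}.
\]
Convexity of $\cL(\cdot,\lambda)$, followed by (\ref{vip}) at $(x^k,\lambda)$, gives
\begin{equation}\label{jensen}
\cL(x^{k+1},\lambda)-\cL(x^k,\lambda)\le\gamma[\cL(\tx^k,\lambda)-\cL(x^k,\lambda)]\le-\gamma\norm{d^k}^2-\gamma\ip{\lambda^k-\lambda}{J_kd^k}.
\end{equation}
When these relations are combined, the terms $\ip{\lambda^k-\lambda}{J_kd^k}$ cancel and (\ref{A}) remains.

Next, apply (\ref{vip}) at $(\tx^{k+1},\lambda^{k+1})$, and apply its version for step $k+1$ at $(\tx^k,\lambda^{k+1})$. This yields
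\[
\ip{\gamma J_k^Te^k-d^k}{z^k}\le\cL(\tx^{k+1},\lambda^{k+1})-\cL(\tx^k,\lambda^{k+1})\le-\ip{d^{k+1}}{z^k}.
\]
The middle term equals $\ell_{k+1}-\ell_k-\gamma E_k+\gamma\ip{e^k}{J_kd^k}$, so the left inequality is (\ref{B}). Comparing the two outer terms and using $d^{k+1}-d^k=z^k-\gamma d^k$ gives (\ref{C}).
\end{proof}

\begin{remark}
All three inequalities contain the same Jacobian $J_k$. Two Jacobians are never compared, which is why curvature does not appear. The first inequality in (\ref{jensen}) needs $\gamma\le1$. For linear coupling and $\gamma=1$, Banert, Upadhyaya and Giselsson \cite{BUG} also use function values in the energy, together with the two subgradient inequalities between consecutive iterates.
\end{remark}

We combine the three inequalities using the weights
\begin{equation}\label{weights}
(c,\eta,\beta)=\begin{cases}\big(\max\{1,q\},\ (\max\{1,q\}-q)/\delta,\ q/2\big),&\gamma\ge1/5,\\ (1,\,0,\,1/2),&\gamma<1/5.\end{cases}
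\end{equation}
In both cases $c\ge1$, $\eta\ge0$ and $0<\beta\le c/2$. The energy is
\[
V_k(w)=U_k(w)-c\,\ell_k-\beta\norm{d^k}^2 .
\]

\subsection{Convergence Analysis for $\gamma\le1$}

\begin{lemma}\label{lem3}
Suppose $\kappa M^2<1$. Let $a=c-\gamma/2$ and $p^k=cd^k-(c+\eta)z^k$. Then for all $w\in\Omega$,
\begin{equation}\label{descent}
V_{k+1}(w)-V_k(w)+\gamma[\cL(\tx^k,\lambda)-\cL(x,\lambda^k)]\le-\gamma(1-M\sqrt\kappa)\Big(a\norm{e^k}^2+\frac{\norm{p^k}^2}{4a\kappa}\Big).
\end{equation}
\end{lemma}
\begin{proof}
We drop the index $k$ and write $d^+=d^{k+1}$. Add (\ref{A}), $c$ times (\ref{B}) and $\eta$ times (\ref{C}), and use $(1-c)E\le(1-c)\norm e^2$. The left side of (\ref{descent}) is then at most
\[
-\gamma a\norm e^2+\gamma\ip e{Jp}-\frac{\gamma\norm p^2}{4a\kappa}+Q,
\]
where
\[
Q=\frac{\gamma\norm p^2}{4a\kappa}-q\norm d^2+c\ip dz-\eta\ip{z-\gamma d}z-\beta(\norm{d^+}^2-\norm d^2).
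\]
We have $\ip e{Jp}\le M\norm e\norm p\le M\sqrt\kappa\,\big(a\norm e^2+\norm p^2/(4a\kappa)\big)$. It therefore suffices to show $Q\le0$.

Let $\gamma\ge1/5$. Put $b=d+d^+$, $h=c+\eta$ and $Z=c+h\delta$. From $\eta\delta=c-q$ we get $Z=2c+c\delta-q=(4-\gamma)a$, so that $\gamma/(4a\kappa)=1/Z$. Also
\[
z=b-\delta d,\quad z-\gamma d=b-2d,\quad p=Zd-hb,\quad \norm{d^+}^2-\norm d^2=\ip{b-2d}b .
\]
The coefficient of $\norm d^2$ in $Q$ is $Z-q-c\delta-2\eta\delta=0$. The coefficient of $\ip db$ is $-2h+c+\eta(2+\delta)+q=0$. Hence
\[
Q=-\Big(\eta+\frac q2-\frac{h^2}Z\Big)\norm b^2 .
\]
If $\gamma\ge2-\sqrt2$, then $c=q$ and $\eta=0$, and the bracket equals $q/2-q/(3-\gamma)\ge0$. Otherwise $c=1$ and $\delta\in(\sqrt2,9/5]$. Substituting $q=(4-\delta^2)/2$, $\eta=(\delta^2-2)/(2\delta)$ and $Z=\delta(\delta+2)/2$ turns the bracket into
\[
\frac{P(\delta)}{4\delta^3(\delta+2)},\qquad P(\delta)=-\delta^6+6\delta^4-4\delta^3-8\delta^2+16\delta-8 .
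\]
For $\delta\ge\sqrt2$ we have $P''(\delta)=-30\delta^4+72\delta^2-24\delta-16\le8-24\delta<0$. Since $P(\sqrt2)=8\sqrt2-8$ and $P(9/5)=0.525376$ are positive, $P$ is positive on the whole interval.

Let $\gamma<1/5$. Then $\gamma/(4a\kappa)=\gamma\delta/2$. With $b=d^+-d$ and $\gamma\delta=1-(1-\gamma)^2$ we find
\[
Q=\tfrac{\gamma\delta}2\norm{(1-\gamma)d-b}^2-\tfrac{\gamma\delta}2\norm d^2-\tfrac12\norm b^2=-\tfrac12\norm{\gamma\delta d+(1-\gamma)b}^2\le0.\qedhere
\]
\end{proof}

The energy contains negative terms, so its positivity needs a separate argument.

\begin{lemma}\label{lem4}
Suppose $\kappa M^2<1$. There are $\sigma,C_0>0$, depending only on $\gamma$ and $M$, such that $V_k(w^*)\ge\sigma\norm{w^k-w^*}^2$ for all $k$ and $V_0(w^*)\le C_0\Delta_0$.
\end{lemma}
\begin{proof}
Let $u=x^k-x^*$, $v=\lambda^k-\lambda^*$ and $G=\cL(x^k,\lambda^*)-\cL^*\ge0$. Put $\theta=\kappa/(\kappa+c)$, and compare $\tx^k$ with the point $x^*+\theta u$ in the primal subproblem. By convexity, (\ref{lip}) and $\ip v{\Phi(x^*)}\le0$,
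\[
\ell_k+\tfrac12\norm{d^k}^2\le\theta G+\theta M\norm u\norm v+\tfrac12(1-\theta)^2\norm u^2 .
\]
Since $\beta\le c/2$ and $c\theta\le\kappa<1$, it follows that
\[
2V_k(w^*)\ge\big(1-c(1-\theta)^2\big)\norm u^2-2c\theta M\norm u\norm v+\norm v^2 .
\]
This quadratic form in $(\norm u,\norm v)$ is positive definite, because
\[
c(1-\theta)^2+c^2\theta^2M^2<c(1-\theta)^2+\frac{c^2\theta^2}\kappa=\frac{c^2}{\kappa+c}\le1 .
\]
The last inequality is clear for $c=1$. For $c=q=2\kappa$ it is equivalent to $q\le3/2$.

For the upper bound take $k=0$. By $\cL(\tx^0,\lambda^*)\ge\cL^*$ and (\ref{near}),
\[
-\ell_0\le-\ip v{\Phi(\tx^0)}\le\cL^*-\cL(x^*,\lambda^0)+M\norm v(\norm u+M\norm v).
\]
Hence $C_0=c(1+M+M^2)$ is admissible.
\end{proof}

\begin{theorem}[Sequence convergence]\label{thm1}
Let $0<\gamma\le1$ and $rs>\kappa(\gamma)M^2$. Then the sequence $\{w^k\}$ of (\ref{alg}) converges to a point of $\Omega^*$. Moreover, $\norm{w^k-w^*}^2\le C\Delta_0$ for all $k$, where $C$ depends only on $\gamma,r,s,M$.
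\end{theorem}
\begin{proof}
For $w=w^*$ the square bracket in (\ref{descent}) is nonnegative, so $V_k(w^*)$ is nonincreasing. Lemma \ref{lem4} gives the stated bound, and summing (\ref{descent}) gives $e^k\to0$ and $p^k\to0$.

The latter limit means that $d^{k+1}-\vartheta d^k\to0$, where $\vartheta=1-\gamma+c/(c+\eta)>0$. The sequence $d^k=(x^{k+1}-x^k)/\gamma$ is bounded. If $\vartheta\ne1$, the identity $\limsup\norm{d^k}=\vartheta\limsup\norm{d^k}$ forces $d^k\to0$. If $\vartheta=1$, then $x^{k+j}-x^k=\gamma jd^k+o(1)$ for each fixed $j$. As $\{x^k\}$ is bounded and $j$ is arbitrary, again $d^k\to0$.

Let $w^\infty\in\Omega$ be a cluster point of $\{w^k\}$. Passing to the limit in (\ref{vip}) with $\lambda=\lambda^k$ and in (\ref{vid}) shows that $w^\infty\in\Omega^*$. By continuity, $V_k(w^\infty)\to0$ along a subsequence. This sequence is monotone, so it tends to $0$. Lemma \ref{lem4}, applied to $w^\infty$, gives $w^k\to w^\infty$.
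\end{proof}

\begin{theorem}[Ergodic rate]\label{thm2}
Under the assumptions of Theorem \ref{thm1} there is $C$, depending only on $\gamma,r,s,M$, such that for all $t\ge0$ and $w\in\Omega$,
\begin{gather}
\cL(\tx_t,\lambda)-\cL(x,\bar\lambda_t)\le\frac{C(\Delta_0+\sqrt{\Delta_0}\,\norm{w-w^*})}{t+1},\label{gap}\\
\norm{[\Phi(\tx_t)]_+}\le\frac{C\sqrt{\Delta_0}}{t+1},\qquad |f(\tx_t)-f(x^*)|\le\frac{C(\Delta_0+\sqrt{\Delta_0}\,\norm{\lambda^*})}{t+1}.\label{feas}
\end{gather}
\end{theorem}
\begin{proof}
Sum (\ref{descent}) over $k=0,\dots,t$ and use convexity. Then $\gamma(t+1)$ times the left side of (\ref{gap}) is at most
\[
V_0(w)-V_{t+1}(w)=V_0(w^*)-V_{t+1}(w^*)+\ip{w^0-w^{t+1}}{w^*-w}+\ip{\lambda-\lambda^*}{\Phi(x^0)-\Phi(x^{t+1})}.
\]
Lemma \ref{lem4}, Theorem \ref{thm1} and (\ref{lip}) now give (\ref{gap}). For the first bound in (\ref{feas}), take $x=x^*$ and $\lambda=\lambda^*+\tau[\Phi(\tx_t)]_+$, divide by $\tau$, and let $\tau\to\infty$. The choice $w=(x^*,0)$ bounds $f(\tx_t)-f(x^*)$ from above. The saddle point inequality bounds it from below by $-\norm{\lambda^*}\,\norm{[\Phi(\tx_t)]_+}$.
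\end{proof}

\subsection{The Exact Regularization Threshold}
The scalar example used for $\gamma=1$ in \cite{HMXY,LY} adapts to relaxation. It shows that, for $1/5\le\gamma\le1$, arbitrary convex constraints need no more regularization than one linear constraint.

\begin{theorem}\label{thm3}
Let $1/5\le\gamma\le1$. The iterates of (\ref{alg}) converge for all problems and starting points admitted in Section \ref{sec2} if and only if $rs>\gamma(4-\gamma)M^2/4$.
\end{theorem}
\begin{proof}
Sufficiency is Theorem \ref{thm1}. If $M\ge A:=\kappa^{-1/2}$, consider $\min\{-Ax\mid Ax\le0,\ x\in\R\}$, whose saddle point is $(0,1)$. Start from $x^0=\gamma Av/2$ and $\lambda^0=1+v$, where $v\neq0$ is so small that the projection is inactive. Then $d^0=-Av$ and $e^0=A(x^0+2d^0)=-2v/\gamma$. Thus $w^1$ has the same form as $w^0$ with $-v$ in place of $v$, and the orbit has period two.
\end{proof}

\begin{remark}\label{remlocal}
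For convergence and for (\ref{feas}), the bound (\ref{lip}) is needed only on a ball. Let $r=s=1$, take $C$ from Theorem \ref{thm1}, and intersect $\cX$ with the ball of radius $1+(1+M)\sqrt{C\Delta_0}$ about $x^*$. By (\ref{near}), the points $\tx^k$ of the restricted problem and their limit are interior to the ball. By convexity, they solve the unrestricted subproblems, and the limit of $w^k$ is an unrestricted saddle point.

Now let $r=s=\tau\ge1$, and use this observation after scaling, with $M=1$. In the original variables, the resulting balls lie in one ball independent of $\tau$, on which $\DP$ is bounded. So for any continuously differentiable convex constraints, including the quadratic ones tested in \cite{WG}, every sufficiently large constant $r=s$ gives convergence and the rate $O(1/t)$.
\end{remark}

\section{Relaxed PPA with $\gamma>1$}\label{sec4}
For $\gamma>1$ the point $x^k$ can lie outside the convex hull of all the points $\tx^j$. A convex constraint can then be violated at $\tx^k$ while its linear extrapolation in (\ref{alg}) is nonpositive, so that its multiplier does not react. Both constructions below exploit this effect. All multipliers that we use are nonnegative, so the subproblems are strongly convex.

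We identify $\mathbb C^j$ with $\R^{2j}$ through $\ip ab=\re\sum_l\overline{a_l}\,b_l$. Auxiliary symbols are local to each subsection.

\subsection{Failure of the Uniform Rate}
Fix $\gamma\in(1,2)$ and $M\in(0,1]$, and let $p=\gamma/2$. For an integer $T\ge1$ put $N=2T+3$. For $|l|\le T+1$ define
\[
\theta_l=\frac{\pi l}N,\quad\sigma_l=\sin\theta_l,\quad\zeta_l=e^{2\ii\theta_l},\quad z_l=1-p+p\zeta_l,\quad g_l=\frac1{\sqrt{(1+|l|)\log N}} .
\]
Then $\sum_lg_l^2\le4$ and $|z_l|^2=1-4p(1-p)\sigma_l^2$. Let $I=\{l:|\sigma_l|\le M/2\}$, and consider in $\mathbb C^I$ the points
\begin{equation}\label{wave}
y^k=(g_lz_l^k)_{l\in I},\qquad \ty^k=(1-1/\gamma)y^k+y^{k+1}/\gamma .
\end{equation}
They will be the primal iterates of a linear program. The next lemma finds, at each $\ty^k$, a supporting hyperplane that cuts off $y^k$ by a definite amount.

\begin{lemma}\label{lem5}
There are an integer $k_0\ge3$ and $c_0\in(0,1]$, depending only on $\gamma$ and $M$, with the following property. Whenever $k_0\le k\le T$, there is a unit vector $n_k\in\mathbb C^I$ such that
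\begin{gather}
\ip{n_k}{\ty^k}>\max\{0,\ip{n_k}{\ty^j}\}\quad\text{for }0\le j\le T,\ j\ne k,\label{expose}\\
\ip{n_k}{\ty^k-y^k}\le-\frac{c_0}{k\sqrt{\log N}} .\label{over}
\end{gather}
\end{lemma}
\begin{proof}
All constants and $o(1)$ terms in this proof are independent of $T$. Let $B_u(j)=\binom jup^u(1-p)^{j-u}$, which is zero for $j<u$. For $j\ge1$,
\begin{equation}\label{binom}
B_u(j)-B_u(j-1)=\frac{u-pj}{(1-p)j}\,B_u(j).
\end{equation}
Put $\varepsilon=(\gamma-1)/(2\gamma)$ and write $p(2k+1-\varepsilon)=u+\tau$, with $u$ an integer and $0\le\tau<1$. Define
\[
F(j)=(1-\tau)B_u(j)+\tau B_{u+1}(j),\qquad G(j)=(1-1/\gamma)F(k+j)+F(k+j+1)/\gamma .
\]

We first locate the maximum of $G$. Since $p>1/2$, we have $u>pj$ for $j\le2k-2$ and $u+1<pj$ for $j\ge2k+3$. For $j=2k+i$ with $-1\le i\le2$, Stirling's formula shows that $B_u(j)$ and $B_{u+1}(j)$ both equal $(4\pi p(1-p)k)^{-1/2}(1+o(1))$ as $k\to\infty$. Thus (\ref{binom}) gives
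\[
F(2k+i)-F(2k+i-1)=Ak^{-3/2}(1-\varepsilon-i+o(1)),\quad -1\le i\le2,
\]
with a constant $A>0$. For large $k$, therefore, $F$ is nondecreasing up to $2k$ and nonincreasing afterwards. It follows that $G$ is nondecreasing up to $k-1$ and nonincreasing from $k$ on. Using $1-1/\gamma=2\varepsilon$ we also obtain
\begin{equation}\label{margins}
\begin{aligned}
G(k)-G(k-1)&=Ak^{-3/2}(\varepsilon+o(1)),\\
G(k)-G(k+1)&=Ak^{-3/2}(\varepsilon+1/\gamma+o(1)),\\
G(k)-F(2k)&=-Ak^{-3/2}(\varepsilon/\gamma+o(1)).
\end{aligned}
\end{equation}
As $G\ge0$, the value $G(k)$ exceeds both $0$ and all other values $G(j)$ by at least $Ak^{-3/2}(\varepsilon+o(1))$.

We now represent $F$ by a linear functional. The number $B_u(j)$ is the coefficient of $\zeta^u$ in $(1-p+p\zeta)^j$, and the $\zeta_l$ are all the $N$-th roots of unity. Since $u+1<N$, for $0\le j<N$ we have
\[
F(j)=\frac1N\sum_{|l|\le T+1}\chi_lz_l^j,\qquad\chi_l=(1-\tau)\zeta_l^{-u}+\tau\zeta_l^{-u-1},\qquad|\chi_l|\le1 .
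\]
Let $a_k\in\mathbb C^I$ have the components $\overline{\chi_lz_l^k}/(Ng_l)$. For $l\notin I$ we have $|z_l|\le\varrho:=(1-p(1-p)M^2)^{1/2}<1$. Hence
\[
|\ip{a_k}{y^j}-F(k+j)|\le\varrho^k\quad(0\le j\le T+1),\qquad|\ip{a_k}{\ty^j}-G(j)|\le\varrho^k\quad(0\le j\le T).
\]
These errors are $o(k^{-3/2})$. By (\ref{margins}), for all large $k$ the vector $a_k$ satisfies (\ref{expose}), and $\ip{a_k}{\ty^k-y^k}\le-c_1k^{-3/2}$ with a constant $c_1>0$.

Finally, $|z_l|^2\le\exp(-c_2l^2/N^2)$ with a constant $c_2>0$. Since $k\le N^2$, this gives
\[
\norm{a_k}^2\le\frac{\log N}{N^2}\sum_{l\in\mathbb Z}(1+|l|)e^{-c_2kl^2/N^2}\le\frac{c_3\log N}k
\]
with a constant $c_3$. So $n_k=a_k/\norm{a_k}$ has both properties.
\end{proof}

The margins in (\ref{over}) add up to a multiple of $\sqrt{\log T}$. We use them to hide a total constraint violation of that size.

\begin{theorem}[No uniform rate]\label{thm4}
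Let $1<\gamma<2$ and let $r,s,M>0$ be arbitrary. There is $c>0$ such that the following holds for every sufficiently large $t$. Some problem (\ref{prob}) with $\cX=\R^n$, $n,m=O(t)$ and a single nonlinear constraint satisfies (\ref{lip}) and has a saddle point $w^*$ and a starting point with $\Delta_0\le1$, for which $\lambda^0,\dots,\lambda^{t+1}\ge0$ and
\begin{equation}\label{lower}
\norm{[\Phi(\tx_t)]_+}\ge\frac{c\sqrt{\log t}}{t+1},\qquad\dist(w^{t+1},\Omega^*)^2\ge c\sqrt{\log t}.
\end{equation}
\end{theorem}
\begin{proof}
We may assume $M\le1$. By the second scaling of Section \ref{sec2}, it suffices to bound $\Delta_0$ independently of $t$. Let $T=t+k_0$, and number the iterations from $k_0$ to $T$. The primal variable is $x=(y,\xi)\in\mathbb C^I\times\R$.

\emph{Step 1: the block $y$.} For $l\in I$ impose $\sigma_l\re y_l\le0$ and $\sigma_l\im y_l\le0$. Regard the two multipliers as one complex number $\mu_l$. Put $\mu_l^*=(1+\ii)g_l$ and take the objective $-\sum_l\sigma_l\ip{\mu_l^*}{y_l}$. Along with (\ref{wave}), define
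\[
\mu_l^k=\mu_l^*-\ii e^{\ii\theta_l}y_l^k,\qquad\tilde\mu_l^k=\mu_l^*-\ii e^{\ii\theta_l}\ty_l^k .
\]
These numbers have nonnegative real and imaginary parts, since $|y_l^k|,|\ty_l^k|\le g_l$. From $(z_l-1)/\gamma=(\zeta_l-1)/2=\ii\sigma_le^{\ii\theta_l}$ we get
\[
\ty_l^k-y_l^k=-\sigma_l(\mu_l^k-\mu_l^*),\qquad\tilde\mu_l^k-\mu_l^k=\sigma_l(2\ty_l^k-y_l^k).
\]
These are the first two updates of (\ref{alg}) for this block. The relaxation step holds by definition.

\emph{Step 2: the block $\xi$.} Let $\beta=c_0/\sqrt{\log N}\le1$ and
\[
\xi^k=\frac\beta k,\qquad\delta_k=\frac\beta{\gamma k(k+1)},\qquad\txi^k=\xi^k-\delta_k .
\]
Then $\xi^{k+1}=\xi^k+\gamma(\txi^k-\xi^k)$, and $2\txi^k-\xi^k\ge\beta/(2k)$ for $k\ge3$. For large $T$ it follows that
\begin{equation}\label{S}
S:=\gamma\sum_{k=k_0}^T(2\txi^k-\xi^k)\ge\frac\beta2\log\frac T{k_0}\ge\frac{c_0}4\sqrt{\log T}.
\end{equation}
Put $\omega=S^{-1/2}$ and impose $\omega\xi\le0$. Define its multiplier by $\nu^{k_0}=0$ and $\nu^{k+1}=\nu^k+\gamma\omega(2\txi^k-\xi^k)$, as (\ref{alg}) requires. It increases to $\nu^{T+1}=\sqrt S$.

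For $k_0\le k\le T$, the points $\txi^k$ are positive and strictly decreasing in $k$. The numbers $\delta_k-\omega\nu^k$ are decreasing in $k$ and lie in $[-1,1]$. Hence there is a continuously differentiable convex function $\vartheta:\R\to\R$ with
\[
|\vartheta'|\le1,\qquad\vartheta'=-1\text{ on }(-\infty,0],\qquad\vartheta'(\txi^k)=\delta_k-\omega\nu^k .
\]
Add $\vartheta(\xi)$ to the objective. The last equality says that $\txi^k$ solves the primal subproblem of this block.

\emph{Step 3: the nonlinear constraint.} Choose $0<\eta\le\delta_T$ with $\eta<\min_k\ip{n_k}{\ty^k}$, and set
\[
h_0(y)=2\eta+\max\Big\{-\eta,\ \max_{k_0\le k\le T}\ip{n_k}{y-\ty^k}\Big\}.
\]
By (\ref{expose}), $h_0$ is constant near $0$ and affine near each $\ty^k$. Convolution with a smooth symmetric probability kernel of small support gives a smooth convex function $h$ with
\[
\norm{\nabla h}\le1,\qquad h\ge\eta=h(0),\qquad h(\ty^k)=2\eta,\qquad\nabla h(\ty^k)=n_k .
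\]
Impose $\phi(y,\xi):=\frac M2(\xi+h(y))\le0$, with initial multiplier $0$. By (\ref{over}),
\[
\phi(\tx^k)+\ip{\nabla\phi(\tx^k)}{\tx^k-x^k}\le\frac M2\Big(\frac\beta k-2\delta_k+2\eta-\frac\beta k\Big)\le0 .
\]
By induction, this multiplier stays at $0$ and the other variables follow Steps 1 and 2. For large $T$ we have $\omega\le M/2$, so $\norm{\DP}^2\le M^2/4+\omega^2+M^2/2\le M^2$.

\emph{Step 4: the estimates.} Let $x^*=(0,-\eta)$. Let $\lambda^*$ consist of $\mu^*$, of $\nu^*=0$, and of the multiplier $2/M$ for $\phi$. Then $\cL(x,\lambda^*)=\vartheta(\xi)+\xi+h(y)$ is minimal at $x^*$. At this point $\omega\xi<0$ and all other constraints hold with equality, so $w^*\in\Omega^*$. At the starting point we have
\[
\norm{w^{k_0}-w^*}^2\le8+4+4/M^2,\qquad\cL(x^{k_0},\lambda^*)-\cL^*\le2\xi^{k_0}+\norm{y^{k_0}}\le4,\qquad\cL(x^*,\lambda^{k_0})=\cL^* .
\]
Thus $\Delta_0\le16+4/M^2$.

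Every feasible point has $\xi\le-\eta$, so $\nu=0$ at every saddle point. The squared distance from the last iterate to $\Omega^*$ is therefore at least $(\nu^{T+1})^2=S$. Since $h>0$ and $\txi^k\ge2\txi^k-\xi^k$, we also have $\phi(\tx_t)\ge MS/(2\gamma(t+1))$. Both claims now follow from (\ref{S}).
\end{proof}

\begin{remark}
Theorems \ref{thm2} and \ref{thm4} answer the question of Section \ref{sec1}. Given $\gamma\in(0,2)$ and $M>0$, there exist $r,s,C$ for which (\ref{feas}) holds on all problems if and only if $\gamma\le1$. The problem in Theorem \ref{thm4} depends on $t$, so that theorem does not assert divergence on a fixed problem.
\end{remark}

\subsection{Periodic Orbits under Arbitrary Regularization}
Near $\gamma=2$, convergence does fail on a fixed problem. We prescribe an orbit on the roots of unity and fit the problem to it, a device used for the heavy-ball method by Goujaud, Taylor and Dieuleveut \cite{GTD}.

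\begin{theorem}[Periodic orbits]\label{thm5}
For all $r,s,M>0$ there is $\gamma_0\in(1,2)$ with the following property. For each $\gamma\in(\gamma_0,2)$, some problem (\ref{prob}) with $\cX=\R^3$, linear $f$ and smooth constraints satisfies (\ref{lip}) and Slater's condition, has a saddle point, and admits a periodic orbit of (\ref{alg}) with all $\lambda^k\ge0$ and $\inf_t\max_i\phi_i(\tx_t)>0$.
\end{theorem}
\begin{proof}
Choose an integer $m\ge3$ and $\varepsilon>0$ with $\sin\theta+\sqrt m\,\varepsilon<M$, where $\theta=\pi/m$. Indices are taken modulo $m$. The variable is $x=(y,\xi)\in\mathbb C\times\R$. Put $\zeta=e^{2\ii\theta}$ and $D=(\zeta-1)/\gamma$. The primal orbit will be
\[
y^k=\zeta^k,\qquad\ty^k=(1+D)\zeta^k,\qquad\xi^k=\txi^k=0 .
\]

We first choose two positive numbers $b$ and $\rho$. Let
\[
\Theta=D^2(1+2\bar D)=\frac{|D|^2}\gamma\big((2-\gamma)\zeta-2\big),\qquad\alpha=b(1-1/m)-\ii\rho,
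\]
and require
\begin{equation}\label{balance}
\Theta+\tfrac m2|\alpha|^2-\bar\alpha b=0 .
\end{equation}
The imaginary part says that $b=\im\Theta/\rho$. After this substitution, the real part is one equation in $(\gamma,\rho)$. At $\gamma=2$ it reads $m\rho^2/2=\sin^2\theta$. The implicit function theorem gives a positive solution $\rho$, continuous in $\gamma$ near $2$. Since $\im\Theta>0$ for $\gamma<2$, we have $b>0$, and $b\to0$ as $\gamma\to2$. Put $a=\bar\alpha/(1+2\bar D)$. Then $|a|\sqrt{m/2}\to\sin\theta$.

Next let $v=e^{\ii\theta/2}$. At $\gamma=2$ we have $\ip vD=-\sin\theta\sin(\theta/2)$ and $\ip v{\ty^j}=\cos\theta\cos(\theta/2+2j\theta)$. So there is $\eta>0$ such that, for all $\gamma$ near $2$,
\[
\ip vD\le-2\eta,\qquad\ip v{\ty^j-\ty^0}\le-2\eta\quad(j\not\equiv0).
\]
Let $\psi$ be smooth and convex, with $\psi(u)=0$ for $u\le-2\eta$ and $\psi(u)=u+\eta$ for $u\ge0$. Define
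\[
h(y)=\frac{b\,\psi(\ip v{y-\ty^0})}{-\ip vD-\eta},\qquad\phi_i(y,\xi)=\ip a{\zeta^{-i}y}+\frac bm+h(\zeta^{-i}y)-\varepsilon\xi .
\]
Both $h$ and $\nabla h$ vanish at $\ty^j$ for $j\not\equiv0$, whereas $h(\ty^0)+\ip{\nabla h(\ty^0)}D=-b$. Consequently,
\[
\phi_i(\tx^k)+\ip{\nabla\phi_i(\tx^k)}{\tx^k-x^k}=e_{k-i},\qquad e_j:=\re(\alpha\zeta^j)+\frac bm-b\,\mathbf 1_{j\equiv0}.
\]
We have $e_0=0$ and $\sum_je_j=0$. Hence $\Lambda_0=0$ and $\Lambda_{j+1}=\Lambda_j+\gamma e_j$ define a periodic sequence with $\Lambda_1=0$. For $2\le j\le m-1$, its value at $\gamma=2$ is $2\rho\sin(j\theta)\sin((j-1)\theta)/\sin\theta>0$. So for $\gamma$ near $2$ all $\Lambda_j$ are nonnegative. The same holds for $\Lambda_j+e_j$, which is a convex combination of $\Lambda_j$ and $\Lambda_{j+1}$. Thus $\lambda_i^k=\Lambda_{k-i}$ satisfies the dual updates of (\ref{alg}).

Take $f(y,\xi)=\varepsilon(\sum_j\Lambda_j)\xi$. Then $\cL(\cdot,\lambda^k)$ does not depend on $\xi$, so $\txi^k=0$. Because $\Lambda_0=0$, the optimality condition for $\ty^k$ is $D+a\hat\Lambda=0$, where $\hat\Lambda=\sum_j\Lambda_j\zeta^{-j}$. Now
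\[
D\hat\Lambda=\sum_je_j\zeta^{-j}=\tfrac m2\alpha-b .
\]
So this optimality condition, multiplied by $D(1+2\bar D)\neq0$, is exactly (\ref{balance}). The prescribed points therefore form an orbit.

It remains to check the properties of the problem. We have $\norm{\DP}\le|a|\sqrt{m/2}+\sqrt m\,(b/\eta+\varepsilon)<M$ for $\gamma$ near $2$. Slater's condition holds for large $\xi$. The function $\max_i\phi_i(\cdot,0)$ is coercive, so a solution and hence a saddle point exist. Finally, $\sum_i\phi_i(y,0)\ge b$ for all $y$, which gives $\max_i\phi_i(\tx_t)\ge b/m$.
\end{proof}

\begin{remark}
The adaptive rule $r_k=\norm{\DP(x^k)}/\mu_1$, $s_k=\mu_2\norm{\DP(\tx^k)}^2/r_k$ of \cite{WG} does not remove these orbits, whatever $\mu_1,\mu_2>1$ are. By rotational symmetry, $A=\norm{\DP(x^k)}$ and $\tilde A=\norm{\DP(\tx^k)}$ do not depend on $k$. The orbit persists for every $\varepsilon>0$, so we may start from $M^2<1/\mu_2$ and increase $\varepsilon$ until $\tilde A^2=1/\mu_2$. Now undo the scaling of Section \ref{sec2} with $r=1$ and $s=\mu_1^2/A^2$. The rule then returns $r_k=r$ and $s_k=s$ at every step.
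\end{remark}

\section{A Numerical Example}\label{sec5}
If we ask only that the matrices $\Sigma_k$ be positive definite, one variable is enough and the orbit can be checked by hand. Let $3/2<\gamma<2$ and consider
\[
\min\{-x\mid\phi(x)\le0,\ x\in\R\}.
\]
Here $\phi$ is obtained from $\max\{x+1-\gamma/2,\ (1-\gamma)/2\}$ by a convex smoothing of the corner at $x=-1/2$, within a radius smaller than $\gamma-3/2$. Then $M=1$, Slater's condition holds, and the unique saddle point is $(\gamma/2-1,1)$.

Take $r=1$ and $s=\gamma(6-\gamma)/6$. Since $rs>9/8$, the matrices $\Sigma_k$ are uniformly positive definite. The primal update is the unique solution of $\tx^k=x^k+1-\lambda^k\phi'(\tx^k)$. Table \ref{tab1} lists the exact iterates, which return to the starting point after three steps. The averages $\tx_t$ tend to $0$, and this point is infeasible because $\phi(0)=1-\gamma/2>0$. For instance, $\gamma=1.8$ gives $s=1.26$ and the orbit $(-1.8,0)\to(0,0)\to(1.8,3)\to(-1.8,0)$.

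\begin{table}[ht]\centering
\caption{An orbit of period three}\label{tab1}
\begin{tabular}{ccccccc}\toprule
$k$&$x^k$&$\lambda^k$&$\tx^k$&$\phi'(\tx^k)$&$\phi(\tx^k)+\phi'(\tx^k)(\tx^k-x^k)$&$\tl^k$\\\midrule
$0$&$-\gamma$&$0$&$1-\gamma$&$0$&$(1-\gamma)/2$&$0$\\
$1$&$0$&$0$&$1$&$1$&$(6-\gamma)/2$&$3/\gamma$\\
$2$&$\gamma$&$3$&$\gamma-2$&$1$&$-(6-\gamma)/2$&$3-3/\gamma$\\
$3$&$-\gamma$&$0$&&&&\\\bottomrule
\end{tabular}
\end{table}

Each step of this orbit obeys the contraction inequality of \cite[Theorem 1]{WG} in its own norm. The progress is lost when the norm changes.

\section{Conclusion}\label{sec6}
With nonlinear constraints, the relaxed PPA behaves differently on the two sides of $\gamma=1$. For $\gamma\le1$, constant regularization factors give convergence and an $O(1/t)$ rate that is independent of curvature and dimension. For $1/5\le\gamma\le1$, the exact convergence condition is $rs>\gamma(4-\gamma)M^2/4$. For $\gamma>1$, no constant factors give such a uniform rate, and for larger $\gamma$ the method can cycle.

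Two questions are left open. The first is the exact threshold for $\gamma<1/5$, where we have only shown that (\ref{kappa}) is sufficient. The second is whether, for a fixed $\gamma>1$, a large enough ratio $rs/M^2$ still forces convergence on each finite-dimensional problem, necessarily without a uniform $O(1/t)$ rate.

\end{document}
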